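# A Diophantine law for the value of memory in risk-aware Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The central-limit approach evaluates the value-at-risk of a stationary policy by an Edgeworth formula. We ask how much a policy with a clock and $m$ memory states can improve on this formula, centered at the best expected reward, over a horizon $T$. We treat finite models with state rewards, positive transition probabilities and a unique least-variance policy among the mean-optimal ones. The risk level is below $1/2$, and $m\le\sqrt T/\operatorname{polylog}T$.

Up to a vanishing term, the improvement is at most of order $m$ divided by an approximate common denominator of the rewards. When at least two policies are mean-optimal, a modular counter nearly matches this bound. In that case the improvement is linear in $m$, up to an additive constant, for lattice rewards. For algebraic rewards whose differences have rank $d\ge2$, and $m=T^a$, it tends to zero if $a<\frac{d-1}{2d}$ and equals $T^{da-(d-1)/2+o(1)}$ if $\frac{d-1}{2d}<a<\frac12$.

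## 1 Introduction

In a Markov decision process (MDP), the current state and the time are all that is needed to maximize the expected reward (Puterman, 1994). Quantile objectives such as the value-at-risk are different, because the best action depends on the reward already collected. Exact methods therefore enlarge the state with the accumulated reward or a running risk level (Xu and Mannor, 2011; Li, Zhong and Brandeau, 2022).

Yu, Yu and Xu (2015) avoid this enlargement. They restrict attention to stationary policies, assume strongly nonlattice rewards, and evaluate each policy by the Edgeworth expansion of Kontoyiannis and Meyn (2003). Their formula gives the value-at-risk of that policy up to $o(1)$. It does not say what the restriction to stationary policies costs.

In this work, we determine how far their formula can be improved with $m$ memory states. Our results concern risk levels below $1/2$ and finite MDPs with state rewards, positive transitions and a unique least-variance mean-optimal policy. We center the formula at the best expected reward, which absorbs a constant that a clock alone can collect in the last few steps.

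Let $D(\eta)$ be the least $q\ge 1/4$ such that $q$ times every reward difference is within $\eta$ of an integer. Our first contribution, Theorem 1, is a lower bound on the value-at-risk of every $m$-state policy. For $m\le\sqrt T/\log^{200}T$, the improvement over the formula is at most
$$C\,\frac{m}{D\big(m\log^{20}T/\sqrt T\big)}+o(1).$$
Our second contribution, Theorem 2, is a policy that nearly matches this bound. If at least two deterministic stationary policies are mean-optimal, it improves the formula by at least
$$c\,\frac{m}{D\big(cm/\sqrt T\big)}-C .$$

The value of memory thus depends on the arithmetic of the rewards. For a repeated choice between two lotteries with equal means (Example 4.1), the improvements are as follows.

| Reward values | $m=T^{1/5}$ | $m=T^{2/5}$ |
|---|---|---|
| $-1,\ 0,\ 1$ | order $T^{1/5}$ | order $T^{2/5}$ |
| $-1,\ 0,\ 1/\sqrt2$ | $o(1)$ | $T^{3/10+o(1)}$ |

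For algebraic rewards whose differences have rank $d\ge2$, the formula stays optimal up to $o(1)$ among policies with $T^a$ states for every $a<\frac{d-1}{2d}$. This exponent is sharp when there are two mean-optimal policies. It is also sharp without such a tie, provided some state has no stochastically dominant action (Corollary 2).

### 1.1 Distinction from related works

Raising the variance when behind a target and lowering it when ahead is a classical idea (McNamara, 1983). With unrestricted memory it changes second-order asymptotics in feedback coding (Wagner, Shende and Altuğ, 2020) and in bandit problems (Chen, Epstein and Zhang, 2023). Our policy borrows this idea, but it knows the accumulated reward only approximately and only modulo a period. Selecting among mean-optimal policies by their variance goes back to Mandl (1971).

Memory requirements have been studied for the value-at-risk of the limiting mean payoff (Křetínský and Meggendorfer, 2018) and for discounted partially observed models (Kutay, Eryilmaz and Shroff, 2026). Those criteria do not involve the fluctuations of a long sum.

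The closest lower bounds we know concern the coin problem. Braverman, Garg and Woodruff (2020) show that approximating the majority of $T$ coins with large constant advantage takes polynomially many states. Braverman, Garg and Zamir (2021) find a transition at bias $T^{-1/3}$. The cube root in our Lemma 3 reflects the phenomenon they found. Such results concern the coarse position of the sum. Here the gain comes from its residue, which is the subject of Lemma 2.

Lemma 2 is related to the fact that eigenvalues of an $m\times m$ stochastic matrix approach the unit circle only near roots of unity of order at most $m$ (Karpelevich, 1951). Our matrices vary with time and are controlled, so we use a convexity argument in place of eigenvalues.

The function $D$ is a variant of the essential least common denominator of Rudelson and Vershynin (2008). Diophantine conditions are also known to govern Edgeworth errors for uncontrolled discrete sums (Dolgopyat and Fernando, 2023). We know of no earlier publication that relates them to the value of memory for a risk objective.

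Section 2 sets up the problem. Section 3 bounds the value-at-risk of all finite-memory policies, and Section 4 constructs improving policies. Section 5 concludes. Complete proofs are in the appendix.

## 2 Problem formulation

Consider an MDP with finite state set $\mathcal X$, finite action set $\mathcal A$, kernel $P$, initial state $x_0$ and reward $r:\mathcal X\to[-1,1]$. Write $P_af(x)=\sum_yP(y|x,a)f(y)$ and $S_T=\sum_{t<T}r(x_t)$.

Fix $\lambda\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function and $z_\lambda=\Phi^{-1}(\lambda)<0$. The value-at-risk is $-Q_\lambda(S_T)$, where
$$Q_\lambda(S_T)=\inf\{y:\mathbb P(S_T\le y)>\lambda\}.$$

An *$m$-state policy* keeps a memory $k_t\in\{1,\dots,m\}$. It draws $a_t$ from a law depending on $(t,x_t,k_t)$, and $k_{t+1}$ from a law depending on $(t,x_t,k_t,a_t,x_{t+1})$. These laws may also depend on $T$ and $\lambda$. The case $m=1$ includes all randomized stationary policies.

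**Assumption 1.** The reward $r$ is not constant, and $P(y|x,a)\ge p_0>0$ for all $x,a,y$.

Let $V_0=0$ and $V_{n+1}=r+\max_aP_aV_n$, so that $V_T(x_0)$ is the best expected reward. Under Assumption 1 this iteration contracts the span seminorm (Puterman, 1994, Section 8.5). Hence there are a number $g$, a function $h$ and $\gamma<1$ with
$$V_n=ng+h+O(\gamma^n),\qquad g+h=r+\max_aP_ah .$$
Define
$$\Delta(x,a)=g+h(x)-r(x)-P_ah(x)\ge0,\qquad v(x,a)=P_a(h^2)(x)-(P_ah(x))^2 .$$
Since $h$ is not constant, $v>0$.

A deterministic stationary policy $\pi$ is *mean-optimal* if $\Delta(x,\pi(x))=0$ for all $x$. Its asymptotic variance is then $\sigma_\pi^2=\sum_x\xi^\pi(x)v(x,\pi(x))$, where $\xi^\pi$ is its stationary distribution. We call the MDP *tied* if it has at least two mean-optimal policies.

**Assumption 2.** Exactly one mean-optimal policy, denoted $\pi_*$, has the least asymptotic variance.

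We write $P_*$, $\xi_*$, $\mathbb E^*$ and $\sigma^2$ for the kernel, stationary distribution, expectation and asymptotic variance under $\pi_*$. Let $\varrho=\lim_n n^{-1}\mathbb E^*(S_n-\mathbb E^*S_n)^3$ and
$$y_T=\sigma z_\lambda\sqrt T+\frac{\varrho}{6\sigma^2}(z_\lambda^2-1).$$
For strongly nonlattice rewards, the formula of Yu, Yu and Xu (2015) gives $Q_\lambda(S_T)=\mathbb E^*S_T+y_T+o(1)$ under $\pi_*$. We study the improvement
$$G(T,m)=\sup_{m\text{-state }\pi}Q_\lambda(S_T^\pi)-\big(V_T(x_0)+y_T\big).$$

To describe the arithmetic of $r$, set
$$\|q\|_r=\max_{x,y}\operatorname{dist}\big(q(r(x)-r(y)),\mathbb Z\big),\qquad D(\eta)=\min\{q\ge\tfrac14:\|q\|_r\le\eta\}.$$
Dirichlet's theorem gives $D(\eta)\le\eta^{-C}$ for $\eta\le1/2$.

The *rank* $d$ is the dimension over $\mathbb Q$ of the span of the reward differences. Rewards are lattice exactly when $d=1$. Under Assumption 1 only constant functions have zero asymptotic variance, so "strongly nonlattice" means $d\ge2$.

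Positive constants $c,C$ and the constant $\gamma<1$ depend only on the MDP and $\lambda$. They may change from line to line.

## 3 Policy evaluation with finite memory

In this section, we bound the quantile of every $m$-state policy. Our main result is the following.

**Theorem 1.** *Under Assumptions 1 and 2, for all sufficiently large $T$ and all $1\le m\le\sqrt T/\log^{200}T$,*
$$G(T,m)\le C\,\frac{m}{D\big(m\log^{20}T/\sqrt T\big)}+C\,\frac{\log^{40}T}{\sqrt T}.$$

We have not optimized the powers of $\log T$. We outline the proof through four lemmas. Put
$$L=\lceil\log^2T\rceil,\qquad H=\log^{20}T,\qquad \eta=Hm/\sqrt T .$$
A quantity is *negligible*, written $\mathrm{negl}$, if its modulus is at most $T^Ce^{-cL}$. All estimates are uniform in $m$ and in the policy.

### 3.1 The cost of deviating from $\pi_*$

Let $w$ solve $\sigma^2+w(x)=v(x,\pi_*(x))+P_*w(x)$ with $\xi_*(w)=0$. Define
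$$\Gamma(x,a)=\begin{cases}v(x,a)+P_aw(x)-w(x)-\sigma^2,&\Delta(x,a)=0,\\ 1,&\Delta(x,a)>0.\end{cases}$$
If a mean-optimal policy $\pi$ differs from $\pi_*$ only by using $a$ at $x$, then $\sigma_\pi^2=\sigma^2+\xi^\pi(x)\Gamma(x,a)$. Assumption 2 therefore gives $\Gamma(x,a)\ge c$ for $a\ne\pi_*(x)$, while $\Gamma(x,\pi_*(x))=0$.

Along a run, put $\Gamma_t=\Gamma(x_t,a_t)$ and
$$\Delta_t=V_{T-t}(x_t)-r(x_t)-P_{a_t}V_{T-t-1}(x_t),\qquad \zeta_t=V_{T-t-1}(x_{t+1})-P_{a_t}V_{T-t-1}(x_t).$$
Then $\Delta_t\ge0$ and $\Delta_t=\Delta(x_t,a_t)+O(\gamma^{T-t})$. The $\zeta_t$ are bounded martingale differences. With $B=\sum_{t<T}\Delta_t$ and $W=\sum_{t<T}\Gamma_t$, telescoping gives
$$Y:=S_T-V_T(x_0)=\sum_{t<T}\zeta_t-B .$$
We measure lost mean and added variance together by
$$\ell_t=\frac{\Delta_t}{\sqrt T}+\frac{\Gamma_t}{T},\qquad R=\sum_{t<T}\ell_t,\qquad \bar R=\mathbb E\min(1,R).$$

**Lemma 1.** *For every $m$-state policy $\pi$ there is an $(m+1)$-state policy $\pi'$ with the following properties, where $R$ and $\bar R$ refer to $\pi'$. We have $\mathbb ER\le CL^2\bar R$, and for $y\ge-L\sqrt T/4$,*
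$$\mathbb P^\pi(Y\le y)\ge\mathbb P^{\pi'}(Y\le y)-\bar R/L-\mathrm{negl}.$$

For the rest of this section we work under $\pi'$. The process $Z_t=(x_t,k_t,a_t)$ is a time-inhomogeneous Markov chain with at most $N=(m+1)|\mathcal X||\mathcal A|$ states.

We give the policy a small random bonus whenever it incurs a cost. Put $s_t=L^{-3}\sqrt T\,\ell_t\le CL^{-3}$. Conditionally on the run, let $U_0,\dots,U_{T-1}$ be independent, where $U_t$ has density $s_tu^{-2}$ on $[1,T]$ and its remaining mass at $0$. Their sum $U$ satisfies
$$U\ge0,\qquad \mathbb EU=L^{-3}\sqrt T\,\log T\;\mathbb ER\le CL^{-1/2}\sqrt T\,\bar R. \tag{1}$$
The bonus is too small to repay the cost of deviating. It is, however, random enough to destroy any fine structure that deviations could create.

### 3.2 The distribution of the cumulative reward

The key lemma shows that the policy cannot create structure on scales between $m/D(\eta)$ and $\sqrt T/H$.

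**Lemma 2.** *There is $c_*>0$ such that, with $\Theta=c_*D(\eta)/m$, the characteristic function $\mathbb Ee^{i\theta(Y+U)}$ is negligible for $H/\sqrt T\le|\theta|\le\Theta$.*

For lower frequencies we need a bound on the variation of a martingale that takes few values at each time.

**Lemma 3.** *Let $Z_0,\dots,Z_n$ be a Markov chain with at most $N$ states at each time. Let $A$ be an event determined by $Z_n$, of probability $p>0$, and let $X_t=\mathbb P(A\mid Z_t)$. Then*
$$\sum_{t<n}\mathbb E|X_{t+1}-X_t|\le2(Nn)^{1/3}\,p\log^{2/3}(1/p).$$

This allows a comparison with a mixture of Edgeworth approximations. Define
$$\mathcal E(y,s)=\Phi\Big(\frac y{\sqrt s}\Big)+\frac{T\varrho}{6s^{3/2}}\Big(1-\frac{y^2}s\Big)\Phi'\Big(\frac y{\sqrt s}\Big),\qquad F(y)=\mathbb E\,\mathcal E(y+B,\sigma^2T+W).$$
The Fourier–Stieltjes transform of $F$ is
$$\widehat F(\theta)=e^{-\sigma^2T\theta^2/2}\Big(1+\frac{T\varrho(i\theta)^3}6\Big)\,\mathbb Ee^{-i\theta B-\theta^2W/2}.$$

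**Lemma 4.** *We have*
$$\int_{|\theta|\le H/\sqrt T}\big|\mathbb Ee^{i\theta(Y+U)}-\widehat F(\theta)\big|\frac{d\theta}{|\theta|}\le\frac{CH^2}T+o(1)\bar R .$$

Because $\lambda<1/2$, both $B$ and $W$ raise the probability of falling below $y_T$. Together they raise $F$ there by at least $c\bar R$, which absorbs all errors of size $o(1)\bar R$. The remaining smoothing error moves the quantile by $O(1/\Theta)$, and this is the first term of Theorem 1.

## 4 Policy improvement

In this section, we construct policies that show the bound to be nearly sharp. The policy below rounds the rewards to multiples of $1/q$ and adds them modulo $K=m/q$. Its choice in the last $K^2$ steps matters mainly when the accumulated reward is within $O(K)$ of the target. On that event, the residue is informative.

**Algorithm 1** (policy improvement with a modular counter).

*Input:* the horizon $T$, a memory size $m\ge2$, a number $q\ge1/4$, a target $y$, and a mean-optimal policy $\pi_+\ne\pi_*$.

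1. Write $r(x)-r(x_0)=\nu(x)/q+\delta(x)$ with $\nu(x)\in\mathbb Z$ and $|\delta(x)|\le\|q\|_r/q$. Set $K=m/q$ and $n=\lceil K^2\rceil$.
2. Follow $\pi_*$ until time $T-n$, storing $\sum_{s<t}\nu(x_s)$ modulo $m$ at time $t$. With the clock, this determines $S_t-\varepsilon_t$ modulo $K$, where $\varepsilon_t=\sum_{s<t}(\delta(x_s)-\xi_*(\delta))$.
3. At time $t=T-n$, let $u=y-ng-S_t$. Switch permanently to $\pi_+$ with probability $\mathsf s(u+\varepsilon_t)$, where $\mathsf s(u)=\frac12(1+\sin(2\pi u/K))$. Otherwise keep $\pi_*$. Overwrite the counter with this choice.

The next lemma controls the rounding error near the target.

**Lemma 5.** *For $t\ge2$ and every interval $I$ of length one, $\mathbb E^*[\,|\varepsilon_t|\,;\,S_t\in I]\le C\|q\|_r/q$.*

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the MDP is tied. There are $c_0,c_1>0$ such that, for all sufficiently large $T$ and all $1\le m\le\sqrt T/\log^{200}T$,*
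$$G(T,m)\ge c_1\,\frac{m}{D(c_0m/\sqrt T)}-C .$$

Without a tie, the counter can still improve the last decision. Call a state *undominated* if no action there makes the next reward stochastically at least as large as every other action does. For fixed $r$, having such a state is an open condition on $P$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $d\ge2$.*

*(a) We have $\liminf_{T\to\infty}G(T,1)\ge0$.*

*(b) Suppose some state is undominated. If $q=q(T)\ge1/4$ satisfies $\|q\|_r/q=o(T^{-1/2})$ and $m(T)\ge3q$, then $\liminf_{T\to\infty}G(T,m(T))>0$.*

The following corollaries make these bounds explicit. Both are under Assumptions 1 and 2.

**Corollary 1.** *If $d=1$ and the MDP is tied, then $cm-C\le G(T,m)\le Cm$ throughout the range of Theorem 1. If $d\ge2$, tied or not, then $G(T,m)\to0$ for every fixed $m$.*

Call rewards of rank $d\ge2$ *Diophantine* if $D(\eta)=\eta^{-(d-1)+o(1)}$ as $\eta\to0$.

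**Corollary 2.** *Algebraic rewards of rank at least two are Diophantine. So is almost every reward vector when $|\mathcal X|\ge3$, with $d=|\mathcal X|-1$. For Diophantine rewards, let $m=\lfloor T^a\rfloor$ with $0\le a<1/2$, and put $a_d=\frac{d-1}{2d}$.*

1. *If $a<a_d$, then $G(T,m)\to0$.*
2. *If $a>a_d$ and the MDP is tied, then $G(T,m)=T^{d(a-a_d)+o(1)}$.*
3. *If $a>a_d$ and some state is undominated, then $\liminf G(T,m)>0$.*

**Example 4.1** (two lotteries). Let $\mathcal X=\{-1,0,\alpha\}$ with $0<\alpha\le1$, and let $r(x)=x$. From any state, action $j\in\{1,2\}$ leads to $\alpha$ with probability $j/8$, to $-1$ with probability $j\alpha/8$, and otherwise to $0$. Both actions have mean zero, and action $2$ has twice the variance of action $1$. Both assumptions hold, and the MDP is tied. The choices $\alpha=1$ and $\alpha=1/\sqrt2$ give the table in Section 1.

The same example shows that the nonlattice assumption alone gives nothing beyond bounded memory.

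**Corollary 3.** *For every integer sequence $m(T)\to\infty$ there is an irrational $\alpha$ for which Example 4.1 has $\limsup_TG(T,m(T))=\infty$.*

## 5 Conclusion

For the MDPs considered here, approximate common denominators of the rewards govern how far finite memory can improve the central-limit value-at-risk. With Diophantine rewards, the recentered Edgeworth formula is optimal, including its constant term, over policies with polynomially many states. The exponent $\frac{d-1}{2d}$ is sharp whenever the MDP is tied or has an undominated state.

Our two bounds differ by a polylogarithmic factor in the argument of $D$. We have not treated sparse kernels, ties in the least variance, or levels $\lambda\ge1/2$.

## A Appendix

### A.1 Standard facts

**(F1)** Under a deterministic stationary policy $\pi$, from any initial state, the law of $x_n$ is within $C\gamma^n$ of $\xi^\pi$. Consequently,
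$$\mathbb E\Big(\sum_{t<n}(f(x_t)-\xi^\pi(f))\Big)^2\le Cn\|f\|_\infty^2 .$$
If $\pi$ is mean-optimal, the Berry–Esseen theorem for Markov chains (Nagaev, 1961) gives
$$\sup_y\big|\mathbb P(S_n-ng\le y)-\Phi\big(y/(\sigma_\pi\sqrt n)\big)\big|\le C/\sqrt n .$$
In particular, $S_n$ lies in any given unit interval with probability at most $C/\sqrt n$.

**(F2)** The matrix $P_*(y|x)e^{i\theta(h(y)-P_*h(x))}$ is diagonally conjugate to $e^{i\theta(r(x)-g)}P_*(y|x)$. Near $\theta=0$ it has a simple dominant eigenvalue $e^{\Lambda(\theta)}$ with an analytic spectral projection, and its other eigenvalues have modulus below $\gamma$ (Nagaev, 1957). Normalize the eigenvector by $\xi_*(\mathbf e_\theta)=1$. Expanding the eigenvalue equation gives
$$\mathbf e_\theta=1-\tfrac12\theta^2w+O(|\theta|^3),\qquad \Lambda(\theta)=-\tfrac12\sigma^2\theta^2+\tfrac16\varrho(i\theta)^3+O(\theta^4).$$

**(F3)** Under $\pi_*$, from any initial state,
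$$|\mathbb E^*e^{2\pi iqS_j}|\le C\exp(-cj\|q\|_r^2),$$
and the same holds conditionally on $x_j$. Moreover, for any states $y,y'$, the laws of $S_j+r(y)$ and $S_j+r(y')$ are within $C/\sqrt j$ in total variation.

We verify this by extracting a Bernoulli part (McDonald, 1980). Condition on $x_j$ and on the states at even times before $j$. The states at odd times before $j$ are then independent, and each takes every value with probability at least $p_0^2$. For $y\ne y'$, each is therefore, with probability $2p_0^2$, a fair choice between $y$ and $y'$.

After further conditioning, $S_j$ is a constant plus $(r(y)-r(y'))\operatorname{Bin}(n,\frac12)$, where $n\sim\operatorname{Bin}(\lfloor j/2\rfloor,2p_0^2)$. The two claims follow by averaging $|\cos(\pi q(r(y)-r(y')))|^n$ and $C(n+1)^{-1/2}$, respectively.

**(F4)** Let $X$ be a random variable. Let $F$ have bounded variation, a bounded derivative, and limits $0$ and $1$ at $-\infty$ and $+\infty$. Esseen's inequality (Feller, 1971, Section XVI.3) states that
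$$\sup_y|\mathbb P(X\le y)-F(y)|\le\frac1\pi\int_{-\Theta}^{\Theta}|\mathbb Ee^{i\theta X}-\widehat F(\theta)|\frac{d\theta}{|\theta|}+\frac{24\|F'\|_\infty}{\pi\Theta}.$$

### A.2 Proof of Lemma 1

Let $\pi'$ imitate $\pi$. After each action, with probability $\ell_t/L^2$, it stops imitating and follows $\pi_*$ from then on. This needs one more memory state.

Let $A$ be the event that it stops, and let $R_1$ be the cost incurred while imitating. Following $\pi_*$ costs $O(T^{-1/2})$ in total, so $R_1\le R\le R_1+C\mathbf 1_A$. Summing the stopping probabilities gives
$$\mathbb P(A)=L^{-2}\mathbb ER_1,\qquad \mathbb P(A,\ R_1\le L)\le L^{-2}\mathbb E\min(R_1,L)\le\bar R/L .$$
Also $\mathbb P(R_1>L)\le\bar R$. Hence $\mathbb P(A)\le2\bar R$ and $\mathbb ER\le CL^2\bar R$.

Couple the two policies until the stop. Outside $A$ they give the same $Y$. On $A\cap\{R_1>L\}$, the run of $\pi$ has $B\ge(L-C)\sqrt T$, because $W\le CT$. That run then has $Y\le y$ unless $\sum_t\zeta_t\ge L\sqrt T/2$. By Azuma's inequality, this last event has negligible probability. ∎

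### A.3 Proof of Lemma 2

By conjugation we may take $\theta>0$. Put $\bar\theta=\min(\theta,1)\ge H/\sqrt T$. Note that $\eta\le1/2$ and $\Theta\le T^C$.

**Step 1: a decreasing mass.** Let
$$u_t(z)=\mathbb E[e^{i\theta U_t}\mid Z_t=z]=1-s_tI,\qquad I=\int_1^T(1-e^{i\theta u})u^{-2}\,du .$$
We have $|I|\le2\bar\theta\log T$. Restricting the real part of the integral to $[1/\bar\theta,8/\bar\theta]$ gives $\operatorname{Re}I\ge c\bar\theta$. Since $1-|u_t|^2=2s_t\operatorname{Re}I-s_t^2|I|^2$ and $s_t\le CL^{-3}$, we obtain
$$1-|u_t|\ge cs_t\bar\theta,\qquad |1-u_t|\le CL(1-|u_t|). \tag{2}$$

Define
$$\mu_t(z)=\mathbb E\big[e^{i\theta(S_t+\sum_{s<t}U_s)};\,Z_t=z\big],\qquad M_t=\sum_z|\mu_t(z)| .$$
Write $z=(x,k,a)$, and let $p_t$ be the transition matrix of the chain $Z$ at time $t$. Then
$$\mu_{t+1}(z')=\sum_zp_t(z,z')\,\mu_t(z)\,e^{i\theta r(x)}u_t(z). \tag{3}$$
It follows that
$$0\le\sum_z|\mu_t(z)|(1-|u_t(z)|)\le M_t-M_{t+1}. \tag{4}$$
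We have $M_0=1$ and $|\mathbb Ee^{i\theta(Y+U)}|\le M_T$. It suffices to show that $M_t$ is negligible for some $t\le T/2$.

**Step 2: the cost of merging phases.** Let $\psi$ be a real $C^2$ function on the circle, with $\|\psi\|_\infty+\|\psi'\|_\infty+\|\psi''\|_\infty\le A$. Extend it to $\mathbb C$ by $\Psi(se^{i\varphi})=s\psi(\varphi)$ for $s\ge0$. The function $\Psi$ is $A$-Lipschitz.

Away from the origin, the Hessian of $\Psi$ has eigenvalues $0$ and $(\psi+\psi'')/s$. Both functions $A|\cdot|\pm\Psi$ are therefore convex. They are positively homogeneous, hence subadditive. So for complex numbers $b_i$,
$$\Big|\Psi\Big(\sum_ib_i\Big)-\sum_i\Psi(b_i)\Big|\le A\Big(\sum_i|b_i|-\Big|\sum_ib_i\Big|\Big). \tag{5}$$

**Step 3: a test function.** Fix $t$. There is a real trigonometric polynomial $\psi$ of degree at most $\kappa=CN$ such that $\psi$ has mean zero, $|\psi|\le1$, and $\psi\ge1/2$ at the argument of every nonzero $\mu_t(z)$.

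To construct it, center an arc of normalized length $1/(4N)$ at each argument. Convolve the indicator of their union with the Fejér kernel of order $\kappa$. For large $C$, the result is at least $3/4$ at each center. Then subtract its mean, which is at most $1/4$.

Choose $c_*$ so that $\kappa\Theta<2\pi D(\eta)$. Define
$$\psi_j(x,\varphi)=\mathbb E_x^*\,\psi(\varphi+\theta S_j),\qquad f_j(x,s)=\psi_j(x,\theta s).$$
Set $J_0=1$ if $\kappa\theta\le\pi/2$, and $J_0=L/\eta^2$ otherwise. Let $J=\lceil J_0+L/\theta^2\rceil$, so that $J\le CLT/H^2$.

The frequencies of $f_j(x,\cdot)$ are $\omega=l\theta$ with $1\le|l|\le\kappa$. If $|\omega|\le\pi/2$, then $\|\omega/2\pi\|_r\ge c|\omega|$. Otherwise $1/4<|\omega|/2\pi<D(\eta)$, so $\|\omega/2\pi\|_r>\eta$. By (F3), for $j\ge J_0$ every frequency with $|\omega|\ge\sqrt{L/j}$ has a negligible coefficient.

In particular, $\psi_J$ is negligible. Bernstein's inequality for the remaining frequencies gives
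$$|f_j'|\le C\sqrt{L/j},\qquad |f_j''|\le CL/j\qquad(J_0\le j\le J), \tag{6}$$
where primes denote derivatives in $s$.

For $\psi_j(x,\cdot)$ we may therefore take the constant of Step 2 to be $A_j=3\kappa^2$ when $j<J_0$, and $A_j=C(1+L/(j\theta^2))$ when $j\ge J_0$. These constants do not depend on $t$, and
$$\sum_{j<J}A_j\le C\Big(\frac{m^2L}{\eta^2}+\frac{L^2}{\theta^2}\Big)\le\frac{CL^2T}{H^2}. \tag{7}$$

**Step 4: the effect of a deviation.** We bound
$$\sup_s\Big|\sum_y\big(P(y|x,a)-P_*(y|x)\big)f_j(y,s)\Big|, \tag{8}$$
which is zero if $a=\pi_*(x)$. We use the identity $f_j(y,s)=\mathbb E_y^*f_{j-L}(x_L,s+S_L)$. The law of $x_L$ differs negligibly from $\xi_*$.

First, (8) is at most $CL/\sqrt{j+1}$. This is trivial for $j<2L$. For $j\ge2L$, the second part of (F3), applied $L$ times, lets us replace each reward in $S_L$ by the reward of one fixed state. The total cost is $CL/\sqrt j$, and the resulting expression depends negligibly on $y$.

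Second, let $j\ge J_1:=2J_0+4L$, and write $\bar f_j(s)=\sum_x\xi_*(x)f_j(x,s)$. The identity, applied to derivatives, and (6) give
$$f_{j-L}'(x,s)=\bar f_{j-2L}'(s)+O(L^2/j).$$
Taylor's formula then gives
$$f_j(y,s)=\bar f_{j-L}(s)+\bar f_{j-2L}'(s)\,\mathbb E_y^*S_L+O(L^3/j).$$
Here $\mathbb E_y^*S_L=Lg+h(y)-\xi_*(h)+\mathrm{negl}$, and $P_ah(x)-P_*h(x)=-\Delta(x,a)$. Thus (8) is at most $C(\Delta(x,a)\sqrt{L/j}+L^3/j)$.

For $a\ne\pi_*(x)$, let $d_j(z)$ be the first bound when $j<J_1$ and the second when $j\ge J_1$. For $a=\pi_*(x)$, let $d_j(z)=0$. These bounds do not depend on $t$, and
$$\sum_{j<J}d_j(z)\le CL^4\Big(1+\frac{\mathbf 1\{\kappa\theta>\pi/2\}}{\eta}+\frac{\Delta(x,a)}\theta\Big).$$

We estimate the three terms in parentheses. We have $1\le\bar\theta\sqrt T/H$ and $1/\theta\le\bar\theta T/H$. If $\kappa\theta>\pi/2$, then $\bar\theta\ge c/m$, so $1/\eta\le C\bar\theta\sqrt T/H$. Their sum is therefore at most $C(T/H)\,\bar\theta\,(\Delta(x,a)+T^{-1/2})$.

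For times $s\le T/2$ and $a\ne\pi_*(x)$, (2) gives $1-|u_s(z)|\ge cL^{-3}\bar\theta(\Delta(x,a)+T^{-1/2})$. Hence for all $z$ and all $s\le T/2$,
$$\sum_{j<J}d_j(z)\le\frac{CL^7T}{H}\,(1-|u_s(z)|). \tag{9}$$

**Step 5: the mass halves.** Let $J\le t\le T/2$. Let $\Psi_j(x,\cdot)$ be the extension of $\psi_j(x,\cdot)$ from Step 2, and put $I_j=\sum_z\Psi_j(x,\mu_{t-j}(z))$. Then $I_0\ge M_t/2$, and $I_J$ is negligible.

Set $s=t-j-1$ and substitute (3) into $I_j$. Three operations turn $I_j$ into $I_{j+1}$.

- Move $\Psi_j$ inside the sum in (3). By (5), this costs at most $A_j(M_s-M_{s+1})$.
- Replace $u_s$ by $1$. By (2) and (4), this costs at most $CLA_j(M_s-M_{s+1})$.
- Replace $P(\cdot|x,a)$ by $P_*(\cdot|x)$. This costs at most $\sum_z|\mu_s(z)|d_j(z)$.

The result is $I_{j+1}$ because $\psi_{j+1}(x,\varphi)=\sum_yP_*(y|x)\psi_j(y,\varphi+\theta r(x))$. Therefore
$$\frac{M_t}2\le\mathrm{negl}+\sum_{j<J}\Big[CLA_j(M_{t-j-1}-M_{t-j})+\sum_z|\mu_{t-j-1}(z)|\,d_j(z)\Big].$$

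Sum this over $t_0+J<t\le t_0+J+n$, where $t_0+J+n\le T/2$, and collect the terms with the same $s=t-j-1$. By (7), (9) and (4), they total at most $\tau(M_s-M_{s+1})$, where $\tau=CL^7T/H$. Since $M$ decreases,
$$\tfrac n2M_{t_0+J+n}\le\tau M_{t_0}+\mathrm{negl}.$$
With $n=\lceil4\tau\rceil$, this gives $M_{t_0+J+n}\le M_{t_0}/2+\mathrm{negl}$. As $J+n\le CT/L^3$, we can iterate $L$ times before time $T/2$. ∎

### A.4 Proof of Lemma 3

Index by $i$ the pairs $(t,z)$ with $t<n$ for which both $p_i=\mathbb P(Z_t=z)$ and $b_i=\mathbb P(A\mid Z_t=z)$ are positive. The other pairs contribute nothing. Let $\delta_i=\mathbb E[\,|X_{t+1}-b_i|\mid Z_t=z]$. We must bound $\sum_ip_i\delta_i$.

The process $X_t$ is a martingale with mean $p$ that ends in $\{0,1\}$. Pinsker's inequality gives
$$\mathbb E[X_{t+1}\log X_{t+1}\mid Z_t=z]-b_i\log b_i\ge\delta_i^2/(2b_i).$$
Summing, and using Jensen's inequality at time $0$, we get
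$$\sum_ip_i\delta_i^2/b_i\le2p\log(1/p). \tag{10}$$

Next, let $\Omega(a,b)=ab\log\max(a,b)$, with $\Omega(0,0)=0$. For $b>0$,
$$\Omega(a,b)=ab\log b+b\max\{0,\,a\log(a/b)\}.$$
Thus $\Omega$ is convex in each variable separately, and $\Omega(a,b)\ge ab\log b+b(a-b)^+$.

Take an independent copy $(Z',X')$ of $(Z,X)$. By separate convexity, $\Omega(X_t,X_t')$ is a submartingale. Conditionally on $Z_t=Z_t'=z$, its expected increment is at least
$$\mathbb E[\Omega(X_{t+1},b_i)\mid Z_t=z]-\Omega(b_i,b_i)\ge b_i\delta_i/2 .$$
This event has probability $p_i^2$. The submartingale starts with mean at least $p^2\log p$ and ends at $0$. Hence
$$\sum_ip_i^2b_i\delta_i\le2p^2\log(1/p). \tag{11}$$

Finally, $p_i\delta_i=(p_i\delta_i^2/b_i)^{1/3}(p_i^2b_i\delta_i)^{1/3}$, and there are at most $Nn$ indices. Hölder's inequality with (10) and (11) proves the lemma. ∎

### A.5 Proof of Lemma 4

Fix $|\theta|\le H/\sqrt T$. Define
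$$\alpha_t=e^{-i\theta\Delta_t-\theta^2\Gamma_t/2}u_t(Z_t),\qquad \beta_t=\mathbb E\Big[\prod_{s=t}^{T-1}\alpha_s\,\Big|\,Z_t\Big],\qquad\bar\beta_t=\mathbb E[\beta_{t+1}\mid Z_t].$$
All three have modulus at most $1$. Also $\beta_T=1$ and $\beta_t=\alpha_t\bar\beta_t$. Put
$$\mathcal N_t=e^{(T-t)\Lambda(\theta)}\,\mathbb E\Big[e^{i\theta\sum_{s<t}(\zeta_s-\Delta_s+U_s)}\,\mathbf e_\theta(x_t)\,\beta_t\Big].$$
By (F2),
$$\mathcal N_T=\mathbb Ee^{i\theta(Y+U)}+O(\theta^2),\qquad \mathcal N_0=e^{T\Lambda(\theta)}\,\mathbb E\prod_t\alpha_t+O(\theta^2).$$

Let $\chi_t=e^{i\theta\zeta_t}\mathbf e_\theta(x_{t+1})=1+O(|\theta|)$. We have
$$\mathbb E[\chi_t\beta_{t+1}\mid Z_t]=\mathbb E[\chi_t\mid Z_t]\,\bar\beta_t+\mathbb E[(\chi_t-1)(\beta_{t+1}-\bar\beta_t)\mid Z_t].$$
Since $|e^{\Lambda(\theta)}|\le1$, the Markov property gives
$$|\mathcal N_{t+1}-\mathcal N_t|\le C|\theta|\,\mathbb E|\beta_{t+1}-\bar\beta_t|+\mathbb E\Big|\mathbb E[\chi_t\mid Z_t]-e^{\Lambda(\theta)-\theta^2\Gamma_t/2}\mathbf e_\theta(x_t)\Big|. \tag{12}$$

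Consider the last term. Replacing $V_{T-t-1}$ by $h$ changes $\zeta_t$ by a conditionally centered quantity of size $O(\gamma^{T-t})$. It therefore changes $\mathbb E[\chi_t\mid Z_t]$ by $O(\theta^2\gamma^{T-t})$. After this replacement, the difference inside the modulus is:

- zero if $a_t=\pi_*(x_t)$, by the eigenvalue equation;
- $O(|\theta|^3)$ for any other action with $\Delta(x_t,a_t)=0$, by (F2) and the definition of $\Gamma$;
- $O(\theta^2)$ if $\Delta(x_t,a_t)>0$, in which case $\Delta_t+\gamma^{T-t}\ge c$.

The last terms of (12) thus sum to at most
$$C(\theta^2+\theta^2\mathbb EB+|\theta|^3\mathbb EW)\le C\theta^2+C|\theta|H^2\mathbb ER .$$

For the first term of (12), write $b_t(Z_t)=\beta_t-\bar\beta_t$. Then $|b_t|\le|1-\alpha_t|\le CH^2\ell_t$ and $\beta_t=1+\sum_{s=t}^{T-1}\mathbb E[b_s(Z_s)\mid Z_t]$. Consequently,
$$\beta_{t+1}-\bar\beta_t=\sum_{s>t}\sum_zb_s(z)\big(\mathbb P(Z_s=z\mid Z_{t+1})-\mathbb P(Z_s=z\mid Z_t)\big).$$
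Apply Lemma 3 to each event $\{Z_s=z\}$, and use $p\log^{2/3}(1/p)\le Lp+\mathrm{negl}$. This gives
$$\sum_t\mathbb E|\beta_{t+1}-\bar\beta_t|\le C(mT)^{1/3}LH^2\,\mathbb ER+\mathrm{negl}.$$

Integrate these errors against $d\theta/|\theta|$ and use Lemma 1. The result is at most
$$CH^2/T+C(m/\sqrt T)^{1/3}L^3H^3\bar R\le CH^2/T+C(\log T)^{-2/3}\bar R .$$

It remains to compare $e^{T\Lambda}\mathbb E\prod_t\alpha_t$ with $\widehat F$. Removing the factors $u_t$ costs at most $e^{-cT\theta^2}|\theta|\,\mathbb EU$. By (1), this contributes $CL^{-1/2}\bar R$ to the integral. Replacing $e^{T\Lambda}$ by $e^{-\sigma^2T\theta^2/2}(1+T\varrho(i\theta)^3/6)$ costs $C(T\theta^4+T^2\theta^6)e^{-cT\theta^2}$, which contributes $C/T$. ∎

### A.6 Proof of Theorem 1

Fix an $m$-state policy $\pi$, and take $\pi'$ from Lemma 1. We have $\|F'\|_\infty\le C/\sqrt T$, and $\widehat F$ is negligible for $|\theta|\ge H/\sqrt T$. Lemmas 2 and 4 and (F4) give
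$$\sup_y\big|\mathbb P^{\pi'}(Y+U\le y)-F(y)\big|\le\frac{Cm}{D(\eta)\sqrt T}+\frac{CH^2}T+o(1)\bar R. \tag{13}$$

Let $y=y_T+b$ with $0\le b=o(\sqrt T)$, so that $y/\sqrt T\to\sigma z_\lambda<0$. Since $B\ge0$ and $0\le W\le CT$,
$$\frac{y+B}{\sqrt{\sigma^2T+W}}\ge\frac y{\sigma\sqrt T}+cR .$$
The Gaussian term of $\mathcal E(y+B,\sigma^2T+W)$ therefore exceeds that of $\mathcal E(y,\sigma^2T)$ by at least $c\min(1,R)$.

The correction term is $T^{-1/2}$ times a bounded Lipschitz function of $(B/\sqrt T,W/T)$. It changes by at most $CT^{-1/2}\min(1,R)$. Taylor's formula gives $\mathcal E(y_T,\sigma^2T)=\lambda+O(1/T)$. Altogether,
$$F(y)\ge\lambda-C/T+cb/\sqrt T+c\bar R .$$

Now use Lemma 1, the inequality $U\ge0$, and (13):
$$\mathbb P^\pi(Y\le y_T+b)\ge\lambda+\frac{cb}{\sqrt T}-\frac{Cm}{D(\eta)\sqrt T}-\frac{CH^2}T+(c-o(1))\bar R .$$
Take $b=C'(m/D(\eta)+H^2/\sqrt T)$ with $C'$ large. This is $o(\sqrt T)$, and the right side exceeds $\lambda$. Hence $Q_\lambda(S_T^\pi)\le V_T(x_0)+y_T+b$. ∎

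### A.7 Proof of Lemma 5

Split $\varepsilon_t=\varepsilon'+\varepsilon''$ at time $t_1=\lfloor t/2\rfloor$. By (F1), each part has mean absolute value at most $C\sqrt t\,\|q\|_r/q$.

Conditionally on $x_0,\dots,x_{t_1}$, which determine $\varepsilon'$, the event $S_t\in I$ has probability at most $C/\sqrt t$ by (F1).

The same holds conditionally on $x_{t_1},\dots,x_{t-1}$, which determine $\varepsilon''$. Indeed, $S_{t_1}$ is then conditioned only on the value of $x_{t_1}$, an event of probability at least $p_0$. Multiplying the bounds for each part proves the lemma. ∎

### A.8 Proof of Theorem 2

Let $q=D(c_0m/\sqrt T)$ and $K=m/q\le4m=o(\sqrt T)$. We choose $c_0,c_1\in(0,1)$ and $K_0\ge8$ at the end. The constants in (14) and the estimates after it do not depend on them.

We have $V_T(x_0)+y_T=Tg+\sigma z_\lambda\sqrt T+O(1)$. Applying (F1) to $\pi_*$ shows that $G(T,m)\ge-C$. This proves the theorem when $K<K_0$, so assume $K\ge K_0$. In particular, $m\ge2$.

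Run Algorithm 1 with $y=Tg+\sigma z_\lambda\sqrt T+c_1K$, and call the resulting policy $\pi$. With $t=T-n$,
$$\mathbb P^\pi(S_T\le y)-\mathbb P^{\pi_*}(S_T\le y)=\mathbb E^*\big[\mathsf s(u+\varepsilon_t)\,\mathcal J_{x_t}(u)\big], \tag{14}$$
where $\mathcal J_x(u)=\mathbb P_x^{\pi_+}(S_n-ng\le u)-\mathbb P_x^{\pi_*}(S_n-ng\le u)$.

Let $\sigma_+^2>\sigma^2$ be the asymptotic variance of $\pi_+$, and put
$$\mathcal J(u)=\Phi\Big(\frac u{\sigma_+\sqrt n}\Big)-\Phi\Big(\frac u{\sigma\sqrt n}\Big).$$
We make three replacements in (14).

1. Replace $\mathcal J_x$ by $\mathcal J$. By (F1) and Chebyshev's inequality, $|\mathcal J_x(u)-\mathcal J(u)|\le C\min(1/K,K^2/u^2)$. Summing over unit intervals, the cost is at most $C\sqrt{K/T}$.
2. Remove $\varepsilon_t$. We have $|\mathsf s'|\le\pi/K$, and the suprema of $|\mathcal J|$ over consecutive unit intervals sum to $O(K)$. By Lemma 5, the cost is at most $C\|q\|_r/q\le Cc_0K/\sqrt T$.
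3. Replace the law of $u$ by the normal law with mean $y-Tg$ and variance $\sigma^2t$. The function $\mathsf s\mathcal J$ has total variation $O(1)$, so by (F1) the cost is at most $C/\sqrt T$.

The density $p$ of this normal law has $p(0)\ge c/\sqrt T$ and $|p'|\le C/T$. Thus $\int\mathsf s\mathcal Jp=p(0)\int\mathsf s\mathcal J+O(K^2/T)$. Since $\mathcal J$ is odd, integration by parts gives
$$\int\mathsf s(u)\mathcal J(u)\,du=\frac K{4\pi}\Big(e^{-2\pi^2\sigma_+^2n/K^2}-e^{-2\pi^2\sigma^2n/K^2}\Big)\le-cK ,$$
where we used $1\le n/K^2\le2$.

By (F1), $\mathbb P^{\pi_*}(S_T\le y)\le\lambda+C(c_1K+1)/\sqrt T$. Combining these estimates,
$$\mathbb P^\pi(S_T\le y)\le\lambda-\frac K{\sqrt T}\Big(c-Cc_0-Cc_1-\frac C{\sqrt K}-\frac{CK}{\sqrt T}\Big).$$
For small $c_0,c_1$, large $K_0$ and large $T$, this is below $\lambda$. Hence $Q_\lambda(S_T^\pi)\ge y$. ∎

### A.9 Proof of Theorem 3

Fix an integer $k\ge2$, and put $n=T-k$ and $\bar S(x)=\mathbb E^*[S_n\mid x_n=x]$.

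By (F2), near $\theta=0$ we have
$$\mathbb E^*[e^{i\theta(S_n-ng)};\,x_n=x]=e^{n\Lambda(\theta)}A_x(\theta)+O(\gamma^n).$$
Here $A_x$ is analytic with $A_x(0)=\xi_*(x)$, and the derivative of the remainder is also exponentially small. It follows that $\bar S(x)=ng+O(1)$. It also follows that, given $x_n=x$, the characteristic function of $S_n-\bar S(x)$ is $e^{n\Lambda(\theta)}(1+O(\theta^2))+O(|\theta|\gamma^n)$ for small real $\theta$.

Since $d\ge2$, (F3) makes this characteristic function exponentially small on compact sets that avoid $0$. Apply (F4) with an arbitrarily large fixed $\Theta$. The conditional distribution function of $S_n-\bar S(x)$ is then $\mathcal E(\cdot,\sigma^2T)+o(T^{-1/2})$. In particular, uniformly for bounded $b$,
$$\mathbb P^{\pi_*}\big(S_n\le\bar S(x)+y_T+b\mid x_n=x\big)=\lambda+\frac{\Phi'(z_\lambda)}{\sigma\sqrt T}\,(b+o(1)). \tag{15}$$

**(a)** Let $\pi_k$ follow $\pi_*$ until time $n$ and then use a fixed choice of maximizing actions in value iteration. This is a one-state policy. Its mean reward $\bar V$ satisfies $V_T(x_0)-\bar V=\mathbb EB\le C\gamma^k$.

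The reward $S_T-S_n$ is bounded, and it is independent of $S_n$ given $x_n$. Apply (15) with $b+\bar V-\bar S(x_n)-(S_T-S_n)$ in place of $b$. This quantity is bounded and has mean $b$, so averaging gives
$$\mathbb P^{\pi_k}(S_T\le\bar V+y_T+b)=\lambda+\frac{\Phi'(z_\lambda)}{\sigma\sqrt T}\,(b+o(1)). \tag{16}$$
Thus $\liminf G(T,1)\ge-C\gamma^k$ for every $k$.

**(b)** Let $x^\circ$ be undominated, and let $a$ be the action of $\pi_k$ there at time $T-2$. This action does not depend on $k$. For some other action $a'$, the step function
$$\mathcal J(u)=\sum_{x:\,r(x)\le u}\big(P(x|x^\circ,a')-P(x|x^\circ,a)\big)$$
is at most $-c$ on an interval $[u_0-2b_0,u_0+2b_0]\subset[-1,1]$ with $b_0>0$. It vanishes outside $[-1,1]$.

Let $y=\bar V+y_T+b$ and $u=y-S_{T-2}-r(x^\circ)$. Follow $\pi_k$ while running the counter of Algorithm 1, whose period is $K=m/q\ge3$. At time $T-2$, use $a'$ if the state is $x^\circ$ and
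$$u+\varepsilon_{T-2}\in[u_0-b_0,u_0+b_0]+K\mathbb Z .$$

Suppose $|\varepsilon_{T-2}|\le b_0/2$. This test then succeeds whenever $|u-u_0|\le b_0/2$. If it succeeds and $|u|\le1$, then $|u-u_0|\le2b_0$. The change in $\mathbb P(S_T\le y)$ is therefore at most
$$-c\,\mathbb P\big(x_{T-2}=x^\circ,\ |u-u_0|\le b_0/2\big)+C\,\mathbb P\big(|u|\le1,\ |\varepsilon_{T-2}|>b_0/2\big).$$

Condition on the last $k$ states and use (15). This shows that the first probability is at least $(p_0b_0\Phi'(z_\lambda)/\sigma-o(1))/\sqrt T$.

For the second probability, $|u|\le1$ confines $S_n$ to an interval of length $O(k)$, and $\varepsilon_{T-2}-\varepsilon_n=o(1)$. By Lemma 5 and Markov's inequality, this probability is $O(k\|q\|_r/q)=o(T^{-1/2})$.

Together with (16), these bounds give $\mathbb P(S_T\le y)<\lambda$ for large $T$, for some $b>0$ independent of $k$. Hence $\liminf G(T,m(T))\ge b-C\gamma^k$, which is positive for large $k$. ∎

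### A.10 Proof of Corollary 1

If $d=1$, some $q\ge1/4$ has $\|q\|_r=0$. Thus $1/4\le D(\eta)\le C$ for all $\eta$, and Theorems 1 and 2 apply.

If $d\ge2$, the continuous function $\|q\|_r$ has no positive zero, so $D(\eta)\to\infty$ as $\eta\to0$. Theorems 1 and 3(a) give the second claim. ∎

### A.11 Proof of Corollary 2

Let $\alpha_1,\dots,\alpha_d$, with $\alpha_1>0$, be a basis of the additive group generated by the reward differences. Then $\|q\|_r$ is within constant factors of $\max_i\operatorname{dist}(q\alpha_i,\mathbb Z)$. For positive integers $n$, put
$$\delta_n=\max_{2\le i\le d}\operatorname{dist}(n\alpha_i/\alpha_1,\mathbb Z).$$

Dirichlet's theorem gives $n\le C\eta^{-(d-1)}$ with $\delta_n\le c\eta$. Taking $q=\lceil\alpha_1\rceil n/\alpha_1$ shows that $D(\eta)\le C\eta^{-(d-1)}$.

Conversely, for small $\eta$, the integer $n$ nearest to $D(\eta)\alpha_1$ satisfies $1\le n\le CD(\eta)$ and $\delta_n\le C\eta$. The rewards are therefore Diophantine provided that, for every $\epsilon>0$,
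$$\inf_{n\ge1}n^{1/(d-1)+\epsilon}\,\delta_n>0 .$$
Schmidt (1970) proves this whenever $1,\alpha_2/\alpha_1,\dots,\alpha_d/\alpha_1$ are algebraic and linearly independent over $\mathbb Q$. For almost every vector of ratios it follows from the Borel–Cantelli lemma.

For Diophantine rewards and $m=\lfloor T^a\rfloor$, the main terms of Theorems 1 and 2 both equal
$$T^{a-(d-1)(1/2-a)+o(1)}=T^{d(a-a_d)+o(1)}.$$
Together with Theorem 3(a), this proves claims 1 and 2.

For claim 3, take $\eta=T^{-1/(2d)-\epsilon}$ and $q=D(\eta)$. Then $\|q\|_r/q\le\eta^{d+o(1)}=o(T^{-1/2})$. For small $\epsilon$ and large $T$ we also have $3q\le m$. Theorem 3(b) applies. ∎

### A.12 Proof of Corollary 3

Since $G$ is nondecreasing in $m$, we may assume $m(T)\le T^{1/4}$. Let $O_j$ be the set of $\alpha\in(0,1)$ for which some integers $q\ge1$ and $T\ge j$ satisfy $m(T)\ge jq$ and $\operatorname{dist}(q\alpha,\mathbb Z)<1/T$.

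Each $O_j$ is open and contains all rationals in $(0,1)$. By Baire's theorem, their intersection contains an irrational $\alpha$. For this $\alpha$ and large $j$, the corresponding $q$ and $T$ satisfy $\|q\|_r<1/T\le c_0m(T)/\sqrt T$. Theorem 2 then gives $G(T,m(T))\ge c_1j-C$. ∎
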